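# Cryptography Saves at Most a Square Root for Reusable Private Sketches of Additive Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Desfontaines, Lochbihler and Basin showed that accurate, losslessly mergeable cardinality estimators leak membership. They asked whether encryption helps against polynomial-time attackers, and whether other sketches face a similar obstacle. We study both questions for stateless services that answer queries on any $k$ sketches from a store of at least $\mathrm{poly}(k,\log n)$. There are $n$ users, with records in a fixed finite alphabet. The sketches may share a secret key and use any cryptography, and the attacker sees only the answers.

Fix $\varepsilon>0$, and suppose that such a service is $(\varepsilon,c/(kn))$-differentially private, for a small constant $c$, against non-uniform attackers running in time $n^2\,\mathrm{poly}(k,\log n)$. We prove that a threshold test on a random query then learns essentially no more about a user than independently randomized copies of that user's $k$ records would reveal. For sets, these copies are randomized response with the same $\varepsilon$.

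Consequently, if the service estimates a sum of per-user terms in $[0,1]$ within $\beta\ge1$ with probability $1-n^{-2}$, then the noisy copies achieve error $O(\beta\sqrt n)$, with no key and with unconditional privacy. With $n^2$ users, they match the service's error per user up to a constant. The factor $\sqrt n$ is tight up to logarithms. For distinct counting, the number of sketches that such a service can merge with error $n/10$ is $\Theta(\log^3 n)$, with or without cryptography.

**Keywords:** mergeable sketches, computational differential privacy, randomized response

## 1 Introduction

Analytics systems often compress each portion of their data into a *sketch*, and answer later questions by combining the relevant sketches. Cardinality estimators such as HyperLogLog are the best-known case. Their value comes from reuse: a sketch is computed once, and then takes part in many queries that nobody planned.

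**Example 1.** A transit operator stores one sketch per station and day, built from the travel cards seen there. Analysts pick $k$ sketches and ask how many cards appear in one of them, in all of them, or in at least three. The operator salts its hash function, encrypts the sketches, and keeps the keys inside a service that returns only noisy estimates. It wants to hide whether a given card was seen at a given station on a given day. □

Desfontaines, Lochbihler and Basin [1] showed that precise, losslessly mergeable cardinality estimators are not private against an attacker who knows their internals. They discussed all three defenses of Example 1. They left open whether encryption can give privacy against polynomial-time attackers, and what happens for other sketching problems.

There are good reasons for optimism. With a secret hash function, a single cardinality sketch can be differentially private [2, 3]. With a shared key, the noise in different sketches can be correlated, so that it does not accumulate. In fact, any *one* merge, of any size, can be answered privately with constant error.

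We show that reuse removes almost all of this advantage. We assume only that an answer is computed from the key, fresh coins, and the sketches named in the query. We compare such a service with the *noisy copy*, a scheme that randomizes each record independently and publishes the result. If a random query tells more about one user than the noisy copy would, we turn this excess into an efficient attack on a single record.

Our results hold for a fixed $\varepsilon>0$ and a fixed finite alphabet of records. For $n$ users, they require $\mathrm{poly}(k,\log n)$ stored sketches, and privacy with $\delta$ of order $1/(kn)$ against non-uniform attackers running in time $n^2\,\mathrm{poly}(k,\log n)$. Under these assumptions, we prove the following.

1. A constant-time test on the answer to a random query distinguishes two hypotheses about a user at most $1+\eta$ times as well as the noisy copy does, up to an additive $O(1/n)$. Here $\eta>0$ is any constant, and slower tests are covered by giving the attacker more time. The hypotheses are arbitrary, and so is the statistic that the service computes (Section 5).
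2. For every bounded additive statistic, keys and cryptography reduce the high-probability error by at most a factor $O(\sqrt n)$. For testing convex hypotheses, they reduce the required number of users at most quadratically (Section 6).
3. No cardinality estimator retains nontrivial accuracy on merges of $C\log^3 n$ sketches, and this is tight up to the constant $C$. This answers the encryption question of [1] negatively for stateless services that the attacker can query (Section 7).

Section 8 explains which defenses remain.

## 2 Previous work

The impossibility result of [1] assumes lossless merging and a public algorithm. We assume neither. On the other hand, the attacker of [1] has a uniform prior, while we use the worst-case databases of differential privacy [4]. Neither result contains the other.

Sketches with public hash functions and independent noise were proposed in [5, 6, 7]. Their accuracy degrades under merging. Adaptive attacks on cardinality sketches [8] target accuracy rather than privacy.

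The closest precursor of our main theorem is due to Kairouz, Oh and Viswanath [9]. They show that randomized response is optimal when parties hold one bit each, share no secret, and face an unbounded attacker. We borrow the idea of inverting a canonical noise channel from them and from [10]. Mironov et al. [11] connect computational and statistical privacy through the dense model theorem. These tools do not directly handle a shared key: the sketches are then dependent, the attacker cannot sample them, and for a single merge the conclusion is false. Interactive protocols, in which cryptography is known to help [11, 12], are outside our model.

Dwork, Naor and Vadhan [13] show that stateless mechanisms cannot answer many more than $n^2$ arbitrary counting queries. That barrier does not explain ours. A curator who processes all the data jointly can answer every union query in our attack from a single private summary [14].

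The exponent in $\log^3 n$ comes from noisy population recovery [15, 16], which amounts to estimating a union size from randomized response. We reprove the bounds that we need, using Chebyshev moment matching as in [17, 18]. We also use the duality between two-point bounds and linear estimators from [15], and the symmetrization argument of [19]. Our contribution is the reduction from keyed, computationally private services to independent noise.

## 3 Keyed sketches

Let $\Sigma$ be a set of $s\ge2$ possible *records*. A *stream* $E\in\Sigma^n$ assigns one record to each of $n$ users. With $\Sigma=\{0,1\}$, a stream is a set of users. With $\Sigma=\{0,\dots,s-1\}$, it is a multiset with bounded multiplicities. A *database* is a list $X=(E_1,\dots,E_m)$ of streams.

A *query* is a tuple $I=(i_1,\dots,i_k)$ of distinct stream indices. The *pattern* of a user $u$ in this query is $z_u=(E_{i_1}(u),\dots,E_{i_k}(u))\in\Sigma^k$.

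**Definition 2.** A *keyed sketching scheme* consists of a random key $K$, drawn independently of the data, and two randomized algorithms.

- Stream $i$ is stored as $M_i\leftarrow\mathit{sketch}(K,i,E_i)$.
- A query $I$ returns $\mathit{answer}(K,I,M_{i_1},\dots,M_{i_k})$.

Every call uses fresh coins. We call $(K,M_1,\dots,M_m)$ the *state*.

The key and the sketches may have any size. The algorithm $\mathit{answer}$ may merge, decrypt, round, add fresh noise, or add noise derived from the key and the query. We use only two consequences of the definition.

- **Locality.** The distribution of the answer to $I$ depends on the database only through the streams named in $I$.
- **Statelessness.** Queries do not change the state. Given the state, each answer is drawn afresh from a distribution determined by the query.

## 4 Modeling privacy

### 4.1 Attacker model

An *attack* submits queries, reads the answers, and outputs a bit. It sees neither the key nor the sketches, and it cannot create sketches. Attacks are non-uniform: their programs may contain precomputed constants. We count arithmetic operations and comparisons at unit cost.

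### 4.2 Privacy definition

Fix a directed graph on $\Sigma$, whose edges $a\to a'$ are the changes to be hidden. Let $\Delta\ge1$ be its largest out-degree. Write $X\to X'$ if $X'$ is obtained by changing one record, in one stream, along an edge.

**Definition 3.** An attack $\mathcal A$ *breaks $(\varepsilon,\delta)$-privacy* if there are databases $X\to X'$ such that
$$\mathbb P[\mathcal A\text{ outputs 1 on }X']>e^\varepsilon\,\mathbb P[\mathcal A\text{ outputs 1 on }X]+\delta .$$
The probabilities include the choice of the key and all coins.

For sets, the graph $0\leftrightarrow1$ gives ordinary differential privacy. The single edge $0\to1$ gives *one-sided* privacy, which, as in [1], limits only the evidence that a user is present. Both are weaker than protecting all of a user's records at once.

### 4.3 Noisy copies

Let $W$ be the transition matrix that moves to a uniformly random out-neighbor, and stays in place if there is none.

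**Definition 4.** The *noisy copy* of a stream passes each record independently through the channel
$$T=(1-e^{-\varepsilon})\sum_{r\ge0}e^{-\varepsilon r}W^r .$$
For distributions $\mu,\mu'$ on $\Sigma^k$, let $d_\varepsilon(\mu,\mu')$ be the total variation distance between their images under $T^{\otimes k}$.

For $0\leftrightarrow1$, the channel flips a bit with probability $1/(1+e^\varepsilon)$, which is randomized response. For $0\to1$, it inserts each absent user with probability $e^{-\varepsilon}$, in the spirit of [5].

**Lemma 5.** No attack, even one that is unbounded and sees all the noisy copies, breaks their $(\varepsilon+\ln\Delta,0)$-privacy. Moreover,
$$T^{-1}=\frac{e^\varepsilon\,\mathrm{Id}-W}{e^\varepsilon-1}.$$

*Proof.* We have $T=(1-e^{-\varepsilon})\mathrm{Id}+e^{-\varepsilon}WT$, which gives the inverse. It also gives $T(a,w)\ge e^{-\varepsilon}T(a',w)/\Delta$ whenever $a\to a'$. ∎

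For sets, $\Delta=1$, so the privacy parameter is exactly $\varepsilon$. For multiplicities that change by $\pm1$, it is at most $\varepsilon+\ln2$.

Each row of $T^{-1}$ has sum $1$ and has $\ell_1$ norm at most
$$\Gamma=\frac{e^\varepsilon+1}{e^\varepsilon-1}.$$

## 5 Private sketches reveal little more than noisy copies

Fix $\varepsilon>0$ and $\eta,\tau\in(0,1]$. Let $L$ be the least integer, at least $2$, such that
$$L\ge512\,(sk\Gamma/\eta)^2\left(k\ln L+\ln\frac{252\,ks^2\Gamma}{\tau}\right).$$
Set
$$S=\left\lceil648\,(k\Gamma/\tau)^2\ln(2L)\right\rceil,\qquad N=kLS,\qquad\delta=\frac{\tau}{6k\Gamma}.$$
For fixed $\varepsilon$, $\eta$ and $s$, we have $L=O(k^3\log(2k)+k^2\log(1/\tau))$.

Suppose that $m\ge kL$. Arrange $kL$ streams into $k$ *blocks* of size $L$, indexed by $(j,l)\in[k]\times[L]$. A *transversal* is a query whose $j$-th stream lies in block $j$. We identify transversals with elements of $[L]^k$.

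Fix a user $t$, the patterns of all other users, and a randomized *test* that accepts or rejects an answer. For $z\in\Sigma^k$, let $p(z)$ be the probability that the test accepts the answer to a uniformly random transversal, when $t$ has pattern $z$ in that query and the other users have their fixed patterns. This is well defined by locality. Write $p(\mu)=\mathbb E_{z\sim\mu}\,p(z)$.

**Theorem 6.** Consider any keyed sketching scheme with $m\ge kL$, and any $p$ as above. At least one of the following holds.

1. For all distributions $\mu_+,\mu_-$ on $\Sigma^k$,
$$|p(\mu_+)-p(\mu_-)|\le(1+\eta)\,d_\varepsilon(\mu_+,\mu_-)+\tau .$$
2. Some attack breaks $(\varepsilon,\delta)$-privacy. It makes at most $N$ queries, applies the test once to each answer, and performs $O(kN)$ other operations.

In applications, $\tau$ is about $1/n$. Transferring statistics from known sketches to unknown ones with *additive* error $\tau$ would suggest $L\approx1/\tau^2$. Our attack needs only *relative* error about $1/k$, which is why $L$ is logarithmic in $1/\tau$.

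*Proof of Theorem 6.* Assume that the second alternative fails, and fix $\mu_+$ and $\mu_-$. Put
$$\lambda=\frac{\eta}{2k},\qquad\xi=\frac{\lambda}{4\Gamma},\qquad\theta=6sL^ke^{-\xi^2L/(8s^2)},\qquad\zeta=\sqrt{\frac{2\ln(2L)}{S}} .$$
Our parameters give $\theta\le\tau/(42ks\Gamma)$ and $\zeta\le\tau/(18k\Gamma)$. We define below numbers $v_0,\dots,v_k$ and random variables $x_1,\dots,x_k\ge0$, and proceed in three steps.

1. We show that $|p(\mu_+)-p(\mu_-)|\le v_k+2k\theta$ and $v_0\le d_\varepsilon(\mu_+,\mu_-)$ (Lemma 7).
2. We show that $v_j\le(1+\lambda)v_{j-1}+\mathbb E x_j+3\Gamma\zeta$ (Lemma 8).
3. We use privacy to show that $\mathbb E x_j\le\Gamma(\delta+6s\theta)$ (Lemmas 9 and 10).

Since $(1+\lambda)^k\le1+\eta\le2$, these steps give
$$|p(\mu_+)-p(\mu_-)|\le(1+\eta)\,d_\varepsilon(\mu_+,\mu_-)+2k\Gamma\delta+6k\Gamma\zeta+14ks\Gamma\theta .$$
Each of the last three terms is at most $\tau/3$. ∎

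### 5.1 A greedy descent

**The database.** In every stream of block $j$, each user other than $t$ has the $j$-th record of their fixed pattern. In stream $(j,l)$, user $t$ has an independent uniform record $b_{j,l}\in\Sigma$. Streams outside the blocks are fixed arbitrarily. An independent fair coin marks each $(j,l)$ as *known* or *hidden*. The scheme does not see these marks.

Let $P_{j,a}$ be the uniform distribution on the known indices $l$ with $b_{j,l}=a$. If there is no such index, let it be uniform on $[L]$. Define the signed measure
$$R_{j,a}=\sum_{a'}T^{-1}(a,a')\,P_{j,a'} .$$
It has total mass $1$ and $\ell_1$ norm at most $\Gamma$, and
$$\sum_{a'}T(a,a')\,R_{j,a'}=P_{j,a}.\tag{1}$$
For a measure $R$ and a vector $y\in\mathbb R^L$, we write $R(y)=\sum_lR(l)y(l)$ and $\|y\|=\max_l|y(l)|$.

If the measures $R_{j,a}$ were nonnegative, equation (1) would let us simulate a query from a noisy pattern alone. They are not. We will show, however, that efficiently finding evidence of their negativity breaks privacy.

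**The values.** For a transversal $I$, let $F(I)\in[-1,1]$ be the expected verdict of the test given the state, where acceptance counts as $+1$ and rejection as $-1$.

Hold the state, records and marks fixed, and consider the following auxiliary experiment. Draw a uniform sign $\sigma$ and a pattern $z\sim\mu_\sigma$. Then draw $w_j\sim T(z_j,\cdot)$ and $I_j\sim P_{j,z_j}$ for each $j$, all independently. For $0\le j\le k$ and fixed indices $i_{>j}=(i_{j+1},\dots,i_k)$, define
$$V_j(w_{>j};i_{>j})=\mathbb E\big[\sigma\,F(I_1,\dots,I_j,i_{j+1},\dots,i_k)\;\big|\;w_{>j}\big].$$

Given $(\sigma,z,I_{<j},w_{>j})$, the mean of $R_{j,w_j}$ is $P_{j,z_j}$, by (1). The tower rule therefore gives, for $j\ge1$,
$$V_j(w_{>j};i_{>j})=\mathbb E\Big[\sum_lR_{j,w_j}(l)\,V_{j-1}(w_{\ge j};l,i_{>j})\;\Big|\;w_{>j}\Big].\tag{2}$$

**The descent.** Draw $w$ from its marginal distribution in the auxiliary experiment, independently of the database, the marks and the state. For $j=k,k-1,\dots,1$, having chosen $i_{>j}$, do the following.

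1. For each $l\in[L]$, run $S$ independent trials. A trial draws $(\sigma,z)$ from its conditional distribution given $w_{\ge j}$, draws $I_h\sim P_{h,z_h}$ for $h<j$, and queries $(I_{<j},l,i_{>j})$. Its result is $\sigma$ times the test's verdict. Let $\widehat B_j(l)$ be the average result.
2. Let $i_j$ be the first index that maximizes $|\widehat B_j(l)|$.

The descent makes $N$ queries and never reads a hidden record. Given everything that precedes level $j$, the mean of $\widehat B_j(l)$ is
$$B_j(l)=V_{j-1}(w_{\ge j};l,i_{>j}).$$
Using the indices chosen by the descent, define
$$v_j=\mathbb E\,|V_j(w_{>j};i_{>j})|,\qquad x_j=\max\Big\{0,\ |R_{j,w_j}(\widehat B_j)|-(1+\lambda)\|\widehat B_j\|\Big\}.$$
The expectation is over all the randomness. The *excess* $x_j$ would be zero if $R_{j,w_j}$ were a probability distribution.

**Lemma 7.** We have $|p(\mu_+)-p(\mu_-)|\le v_k+2k\theta$ and $v_0\le d_\varepsilon(\mu_+,\mu_-)$.

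*Proof.* Fix $z$. Except with probability at most $k(1-1/(2s))^L\le k\theta$, every block $j$ has a known stream with record $z_j$. Condition on this event. By symmetry, the transversal $I$ of the auxiliary experiment is uniform, and $t$ has pattern $z$ in it. Given the database, $I$ is independent of the state. By locality, the conditional mean of $F(I)$ is therefore $2p(z)-1$.

Without the conditioning, this mean changes by at most $2k\theta$. Multiplying by $\sigma$ and averaging shows that $\mathbb E V_k$ is within $2k\theta$ of $p(\mu_+)-p(\mu_-)$.

For the second claim, $V_0(w;i)=F(i)\,\mathbb E[\sigma\mid w]$. Hence $v_0\le\mathbb E\big|\mathbb E[\sigma\mid w]\big|=d_\varepsilon(\mu_+,\mu_-)$. ∎

**Lemma 8.** For $1\le j\le k$, we have $v_j\le(1+\lambda)v_{j-1}+\mathbb E x_j+3\Gamma\zeta$.

*Proof.* The levels above $j$ use $w$ only through $w_{>j}$. So, given $w_{>j}$, the coordinate $w_j$ is independent of the state, the records, the marks and $i_{>j}$. Equation (2) then gives $v_j\le\mathbb E|R_{j,w_j}(B_j)|$.

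Each $\widehat B_j(l)$ is an average of $S$ conditionally independent signs. Hoeffding's maximal inequality gives $\mathbb E\|\widehat B_j-B_j\|\le\zeta$. Thus
$$v_j\le\mathbb E|R_{j,w_j}(\widehat B_j)|+\Gamma\zeta\le(1+\lambda)\,\mathbb E\|\widehat B_j\|+\mathbb E x_j+\Gamma\zeta .$$
By the choice of $i_j$,
$$\mathbb E\|\widehat B_j\|\le\mathbb E|B_j(i_j)|+\zeta=v_{j-1}+\zeta .$$
We conclude using $1+\lambda\le2\Gamma$. ∎

### 5.2 An excess yields an attack

Fix $j$, and write $R=R_{j,w_j}$. Define a *score* $y\in[0,1]^L$ as follows. If $x_j=0$, let $y=0$. Otherwise, let
$$y(l)=\tfrac12\Big(\|\widehat B_j\|-\operatorname{sign}\big(R(\widehat B_j)\big)\,\widehat B_j(l)\Big).$$
In the latter case, since $R$ has total mass $1$,
$$R(y)=-\tfrac12\big(x_j+\lambda\|\widehat B_j\|\big).\tag{3}$$

So the score violates the privacy inequality on the known streams. We must transfer this violation to the hidden ones. Put
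$$H_a(y)=\frac{2s}{L}\sum_{l\text{ hidden},\ b_{j,l}=a}y(l),\qquad R^{\mathrm{hid}}(y)=\sum_aT^{-1}(w_j,a)\,H_a(y).$$

**Lemma 9.** With probability at least $1-\theta$, we have $R^{\mathrm{hid}}(y)\le-x_j/2$.

*Proof.* The suffix $i_{>j}$ depends on the marks in block $j$, so we treat all suffixes at once. For every $i_{>j}\in[L]^{k-j}$, generate in advance the vector $\widehat B$ that level $j$ would compute from it. Let the descent look up the vector that it needs. By statelessness, this does not change the distribution of the experiment.

These vectors depend on the state, on $w$, on fresh coins, and on the records and marks of the blocks $h<j$. Even after we condition on all of them and on all the records, the marks in block $j$ remain independent fair coins.

Each vector gives two candidate scores $y'=(\|\widehat B\|\pm\widehat B)/2$, with entries in $[0,\|\widehat B\|]$. Define $G_a$ like $H_a$, but with known streams. Then $G_a(y')-H_a(y')$ is a sum of at most $L$ terms with independent fair signs, each of size at most $2s\|\widehat B\|/L$. By Hoeffding's inequality,
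$$\mathbb P\big[\,|G_a(y')-H_a(y')|>\xi\|\widehat B\|\,\big]\le2e^{-\xi^2L/(8s^2)} .$$
Also, $G_a(\mathbf 1)$ is an average of $L$ independent variables in $[0,2s]$ with mean $1$. The same bound therefore holds for the event $|G_a(\mathbf 1)-1|>\xi$.

There are at most $s(2L^{k-1}+1)$ such events, so with probability at least $1-\theta$ none occurs. Since $G_a(y')=G_a(\mathbf 1)P_{j,a}(y')$, we then have
$$|P_{j,a}(y')-H_a(y')|\le2\xi\|\widehat B\|$$
for every $a$ and every candidate. If $x_j>0$, then $y$ is a candidate, and
$$|R(y)-R^{\mathrm{hid}}(y)|\le2\Gamma\xi\|\widehat B_j\|=\tfrac{\lambda}{2}\|\widehat B_j\| .$$
The claim follows from (3). If $x_j=0$, both sides of the claim vanish. ∎

**Lemma 10.** If the second alternative of Theorem 6 fails, then $\mathbb E x_j\le\Gamma(\delta+6s\theta)$.

*Proof.* Fix $l$. Condition on $w$, on marks for which $(j,l)$ is hidden, and on all records except $b_{j,l}$. Consider the attack that runs the descent through level $j$ and outputs $1$ with probability $y(l)$. Its program does not depend on $b_{j,l}$.

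This attack cannot break $(\varepsilon,\delta)$-privacy. If it did, then by averaging it would also do so for some fixed outcome of its own random choices. The signs $\sigma$ and the prefixes $I_{<h}$ used in all the trials do not depend on the service's answers. They can thus be stored in the program, together with $R$ and the final random threshold. What remains is to ask the queries, sum the verdicts, take maxima, and evaluate one linear form. This is an attack of the excluded kind.

Let $q(a)$ be the conditional mean of $y(l)$ when $b_{j,l}=a$. We have shown that $q(a)\le e^\varepsilon q(w_j)+\delta$ whenever $w_j\to a$. This also holds for $a=w_j$. By Lemma 5,
$$\sum_aT^{-1}(w_j,a)\,q(a)\ge-\frac{\delta}{e^\varepsilon-1}.$$

Each record value has probability $1/s$, and each stream is hidden with probability $1/2$. Averaging and summing over $l$ gives
$$\mathbb E R^{\mathrm{hid}}(y)\ge-\frac{\delta}{e^\varepsilon-1}\ge-\frac{\Gamma\delta}{2}.$$
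We always have $R^{\mathrm{hid}}(y)+x_j/2\le2s\Gamma+\Gamma/2\le3s\Gamma$. By Lemma 9, $\mathbb E[R^{\mathrm{hid}}(y)+x_j/2]\le3s\Gamma\theta$. Combining the two bounds proves the lemma. ∎

## 6 Removing the key

From now on, take $n\ge2$, $\eta=1$ and $\tau=1/(6n)$. All our tests run in constant time.

**Definition 11.** A scheme is *$\varepsilon$-secure under reuse* if it stores $m\ge kL$ sketches, and no attack with the resources of Theorem 6, for a constant-time test, breaks its $(\varepsilon,\delta)$-privacy.

For fixed $\varepsilon$ and $\Sigma$, the parameters are
$$kL=O(k^4\log(2k)+k^3\log n),\qquad\delta=\frac1{36\Gamma kn},\qquad N=n^2\,\mathrm{poly}(k,\log n).$$
When $n$ and $k$ are polynomial in a security parameter, this privacy requirement is implied by computational differential privacy with negligible $\delta$ against non-uniform attackers [11].

### 6.1 Additive statistics

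A statistic is *additive* if it equals $\sum_uf(z_u)$ for some $f:\Sigma^k\to[0,1]$. This includes the size of any set expression, the number of users seen at least a given number of times, and rescaled frequency moments.

**Theorem 12.** Let $\beta\ge1$. Suppose that a scheme is $\varepsilon$-secure under reuse and that, for every database and query, its answer is within $\beta$ of $\sum_uf(z_u)$ with probability at least $1-n^{-2}$.

Then there is a function $g:\Sigma^k\to\mathbb R$ with the following property. For any number $n'$ of users with any patterns $z_u$, and noisy copies $w_u$ of these patterns, $\sum_ug(w_u)$ estimates $\sum_uf(z_u)$ with root mean squared error at most
$$3\beta\left(\sqrt{n'}+\frac{n'}{n}\right).$$

For $n'=n$, the error is $O(\beta\sqrt n)$. For $n'\ge n^2$, the error per user is at most $6\beta/n$, compared with $\beta/n$ for the original scheme.

*Proof.* We may clip all answers to $[0,n]$. Fix $\mu_+$ and $\mu_-$, and let $d=d_\varepsilon(\mu_+,\mu_-)$.

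Fix a user $t$ and the other users' patterns, and put $c=\sum_{u\ne t}f(z_u)$. Consider the test that clips the answer to $[c-\beta,c+1+\beta]$, rescales it to $[0,1]$, and accepts with the resulting probability. This clipping changes the expected answer by at most $1/n$. By Theorem 6, switching the distribution of $z_t$ from $\mu_-$ to $\mu_+$ changes the expected answer to a random transversal by at most
$$(2\beta+1)(2d+\tau)+2/n .$$

Start with all patterns drawn independently from $\mu_-$, and switch the users one at a time. At the two ends, the expected answer is within $\beta+1/n$ of $n\,\mathbb E_{\mu_\pm}f$. Hence
$$n\,(\mathbb E_{\mu_+}f-\mathbb E_{\mu_-}f)\le2\beta+\tfrac2n+2+(2\beta+1)\left(2nd+\tfrac16\right)\le6\beta+6\beta nd .$$

For $g:\Sigma^k\to[0,6\beta]$, let $\bar g(z)$ be the mean of $g$ on a noisy copy of $z$. Then $6\beta d=\max_g(\mathbb E_{\mu_+}\bar g-\mathbb E_{\mu_-}\bar g)$, so
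$$\max_{\mu_+,\mu_-}\ \min_g\ \big(\mathbb E_{\mu_+}(f-\bar g)-\mathbb E_{\mu_-}(f-\bar g)\big)\le6\beta/n .$$
By the minimax theorem, a single $g$ works for all $\mu_+$ and $\mu_-$. Taking point masses shows that the values of $f-\bar g$ lie in an interval of length $6\beta/n$. After adding a constant to $g$, we get $|f-\bar g|\le3\beta/n$.

The terms $g(w_u)$ are independent, and each has standard deviation at most $3\beta$. The bound follows. ∎

**Remark 13.** The factor $\sqrt n$ is necessary up to logarithms. Consider unions of two sets, for fixed $\varepsilon$ and $m=2L=O(\log n)$. Store in the key an independent Laplace variable of scale $2m/\varepsilon$ for each query, and add it to the exact answer. A record affects fewer than $2m$ queries, so this service is $\varepsilon$-differentially private, with $\beta=O(\log^2n)$.

In contrast, McGregor et al. [12] show that unconditionally $\varepsilon$-private two-party protocols need error $\Omega(\sqrt n/\log n)$ for the intersection size of two subsets of $[n]$. Each party can release its own set size with constant error. So the same bound holds for union sizes computed from *any* unkeyed, unconditionally $\varepsilon$-private sketches.

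### 6.2 Convex hypotheses

Jaccard indices and quantiles are not additive. However, comparing one of them with a threshold is a linear constraint on the distribution of patterns. The next result covers such tasks, and needs only a constant success probability.

**Theorem 14.** Let $\mathcal C_+$ and $\mathcal C_-$ be nonempty closed convex sets of distributions on $\Sigma^k$. Suppose that a scheme is $\varepsilon$-secure under reuse. Suppose also that every query returns the correct sign with probability at least $2/3$ whenever its $n$ patterns are drawn independently from a member of $\mathcal C_\pm$.

Then there is a test on noisy copies that, for any $n'$ users whose empirical pattern distribution lies in $\mathcal C_\pm$, returns the correct sign with probability at least $1-\exp(-n'/(288n^2))$.

*Proof.* Let $\mu_\pm\in\mathcal C_\pm$. Switching the users one at a time and applying Theorem 6 shows that the acceptance probabilities under $\mu_+^{\otimes n}$ and $\mu_-^{\otimes n}$ differ by at most
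$$2n\,d_\varepsilon(\mu_+,\mu_-)+\tfrac16.\tag{4}$$
They differ by at least $1/3$, so $d_\varepsilon(\mu_+,\mu_-)\ge1/(12n)$.

By the minimax theorem, there is a single $g:\Sigma^k\to[0,1]$ such that $\mathbb E_{\mu_+}\bar g-\mathbb E_{\mu_-}\bar g\ge1/(12n)$ for all $\mu_\pm\in\mathcal C_\pm$. Compare the average of $g(w_u)$ with the midpoint of this gap. An error requires a deviation of at least $1/(24n)$, and Hoeffding's inequality gives the bound. ∎

## 7 Encryption does not rescue cardinality estimators

We return to $\Sigma=\{0,1\}$ and to union sizes. Call a scheme *informative* if it meets the following condition for every database and query. When the union has at least $9n/10$ users, the estimate exceeds $n/2$ with probability at least $2/3$. When it has at most $n/10$ users, the estimate exceeds $n/2$ with probability at most $1/3$.

**Theorem 15.** Fix $\varepsilon>0$ and $\alpha\in(0,1)$. There are constants $C,c>0$ such that the following hold for all large $n$.

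1. If $k\ge C\log^3n$, then no informative scheme is $\varepsilon$-secure under reuse, even for one-sided privacy.
2. If $k\le c\log^3n$, then $\varepsilon$-randomized response estimates each union of $k$ sets within $\alpha n$, with probability $1-o(1)$, however many sets are stored.

In particular, let $k=\lceil C\log^3n\rceil$. Every informative scheme that stores at least $\log^{13}n$ sketches has an attack that runs in time $n^2\,\mathrm{polylog}\,n$ and breaks $(\varepsilon,\Omega(1/(n\log^3n)))$-privacy.

The first part rests on a lemma proved in Appendix A. The second part is proved in Appendix B.

**Lemma 16.** Let $D\ge1$ be an integer and $k\ge2\cdot10^5e^\varepsilon D^3$. For the graph $0\to1$, there are distributions $\mu_\pm$ on $\{0,1\}^k$ such that
$$\mu_+(z\ne0)\ge0.97,\qquad\mu_-(z\ne0)\le0.04,\qquad d_\varepsilon(\mu_+,\mu_-)\le2^{-D}.$$

*Proof of Theorem 15, part 1.* Take $D=\lceil\log_2(100n)\rceil$, and let the test accept estimates above $n/2$. With probability $1-o(1)$, the union has at least $9n/10$ users under $\mu_+^{\otimes n}$, and at most $n/10$ under $\mu_-^{\otimes n}$. So the acceptance probabilities of an informative scheme differ by at least $1/3-o(1)$. For a scheme that is secure under reuse, (4) bounds this difference by $1/50+1/6<1/5$. ∎

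## 8 Mitigation strategies

Salting, encryption, rounding and per-query noise all fit Definition 2. A defense that escapes Theorem 15 must give up one of its hypotheses. We list four ways to do so, for fixed $\varepsilon\le1$ and error $\alpha n$.

**Limiting the number of queries.** Fresh Gaussian noise of standard deviation $\alpha n/2$ protects $\Omega(\varepsilon^2\alpha^2n^2/\log(1/\delta))$ queries, by the usual composition bounds [20]. The number of queries in our attack is therefore optimal up to logarithmic factors.

**Accepting a larger $\delta$.** A service can answer from a secret sample of $O(1/\alpha^2)$ users. This is $(0,O(1/(\alpha^2n)))$-private, although it may expose the sampled users completely. So our value of $\delta$ is also optimal up to logarithmic factors.

**Giving up reuse.** If only one merge is permitted, a single Laplace variable stored in the key gives error $O(1/\varepsilon)$ for every $k$. Theorem 6 cannot hold with blocks of size one.

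**Giving up locality.** A curator who processes all $m$ streams together can publish an $\varepsilon$-private summary that answers all union queries once $n\ge C'm^2/(\varepsilon\alpha^3)$, for an absolute constant $C'$ [14]. This allows merges of $\Omega(\sqrt n)$ streams. The logarithmic limit comes from computing each answer from the queried streams alone.

## 9 Conclusion

The conflict between aggregation and privacy identified in [1] does not depend on lossless merging, public hash functions, or unbounded attackers. Under differential privacy, locality, statelessness and reuse are enough. With these properties, what a typical query reveals about one user is bounded by what independent noise would reveal, whatever the query computes.

Several questions remain. We have not optimized the number $kL$ of stored sketches. The estimators of Section 6 come from the minimax theorem, and we do not claim that they are efficient for every statistic. Theorem 6 applies to any service, but we obtain replacement schemes only for additive statistics and convex hypotheses. Whether cryptography can save more than a polynomial factor for other tasks in this model is left open.

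## A Proof of Lemma 16

*Step 1: Matching moments.* Let $h=\tanh^2(1/(5D))$, so that $h\ge1/(26D^2)$. Rescale the Chebyshev polynomial of degree $D$ to $[h,1]$. Let $a_0<\dots<a_D$ be the points where it alternates between $+1$ and $-1$, and let $\ell_i$ be the value at $0$ of the $i$-th Lagrange basis polynomial for these points.

Every polynomial $Q$ of degree at most $D$ satisfies $Q(0)=\sum_i\ell_iQ(a_i)$. In particular, $\sum_i\ell_i=1$. The $\ell_i$ alternate in sign, so applying the identity to the Chebyshev polynomial gives
$$\sum_i|\ell_i|=\cosh\Big(D\operatorname{arcosh}\frac{1+h}{1-h}\Big)=\cosh(2/5).$$
The positive $\ell_i$ therefore sum to $Z=(1+\cosh(2/5))/2<1.041$. Define probability distributions on $[0,1]$ by
$$\pi_+=\frac1Z\sum_{\ell_i>0}\ell_i\,[a_i],\qquad\pi_-=\frac1Z\Big([0]+\sum_{\ell_i<0}|\ell_i|\,[a_i]\Big),$$
where $[a]$ is the point mass at $a$. Their moments agree up to order $D$.

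*Step 2: The patterns.* Put $q=100D^2/k\le1$. To sample from $\mu_\pm$, draw $a\sim\pi_\pm$ and then $k$ independent bits of mean $qa$. Then
$$\mu_-(z\ne0)\le1-1/Z\le0.04,\qquad\mu_+(z\ne0)\ge1-e^{-kqh}\ge1-e^{-100/26}\ge0.97.$$

*Step 3: The distance.* Let $\rho$ be the distribution of a noisy copy of the zero pattern. Given $a$, the noisy pattern has density
$$\Lambda_a(w)=\prod_j\big(1+qa\,\chi(w_j)\big)$$
with respect to $\rho$, where $\chi(1)=e^\varepsilon-1$ and $\chi(0)=-1$. Under $\rho$, the variables $\chi(w_j)$ are independent, with mean $0$ and variance $\kappa=e^\varepsilon-1$. Hence $\mathbb E_\rho[\Lambda_a\Lambda_{a'}]=(1+\kappa q^2aa')^k$.

By Cauchy–Schwarz,
$$4\,d_\varepsilon(\mu_+,\mu_-)^2\le\sum_{r=0}^k\binom kr(\kappa q^2)^r\big(\mathbb E_{\pi_+}a^r-\mathbb E_{\pi_-}a^r\big)^2\le\sum_{r>D}\Big(\frac{ek\kappa q^2}{D}\Big)^r .$$
The ratio is $10^4e\kappa D^3/k<1/4$, so the sum is at most $4^{-D}$. ∎

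## B Proof of Theorem 15, part 2

*Step 1: A smooth indicator of zero.* Put $\gamma=2/\alpha$ and consider the entire function
$$Q(x)=\frac{\sin(\gamma\sqrt x)}{\gamma\sqrt x}=\int_0^1\cos(\gamma y\sqrt x)\,dy .$$
We have $Q(0)=1$, and $|Q(x)|\le\alpha/2$ for $x\ge1$. Differentiating and integrating by parts gives, by induction on $r$,
$$Q^{(r)}(x)=\frac{(-\gamma^2/4)^r}{r!}\int_0^1(1-y^2)^r\cos(\gamma y\sqrt x)\,dy .$$
So on $[0,\infty)$, the $r$-th derivative of $Q$ is bounded in absolute value by $\alpha^{-2r}/r!$. The same bound holds for its $r$-th forward difference.

*Step 2: The estimator.* From the randomized response $w_j$ of a bit $z_j$, compute $\hat z_j=\Gamma\,(w_j-1/(1+e^\varepsilon))$. This has mean $z_j$ and variance $v=e^\varepsilon/(e^\varepsilon-1)^2$.

Let $\widetilde Q$ be the multilinear polynomial that agrees with $Q(z_1+\dots+z_k)$ on $\{0,1\}^k$, and set $g(w)=1-\widetilde Q(\hat z)$. By independence, the mean of $g(w)$ is $1-Q(z_1+\dots+z_k)$. This is within $\alpha/2$ of the indicator of $z\ne0$.

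*Step 3: The variance.* Expand $\widetilde Q$ around $z$. The products $\prod_{j\in A}(\hat z_j-z_j)$, for $A\subseteq[k]$, are orthogonal and have second moments $v^{|A|}$. The coefficient of each is a forward difference of $Q$ of order $|A|$ at a nonnegative integer. Therefore
$$\operatorname{Var}g(w)\le\sum_r\binom kr\frac{v^r\alpha^{-4r}}{r!^2}\le\sum_r\frac{(kv/\alpha^4)^r}{r!^3}\le\exp\big(3(kv/\alpha^4)^{1/3}\big).$$

If $k\le\alpha^4\ln^3n/(216v)$, this is at most $\sqrt n$. The estimate $\sum_ug(w_u)$ then has bias at most $\alpha n/2$ and standard deviation at most $n^{3/4}$. Chebyshev's inequality completes the proof. ∎
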